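# On the Convergence Rate of a Branch-and-Bound Algorithm for Problems with Trace-Bounded Nonconvexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order lower bounds keep the number of active cells in a branch-and-bound algorithm bounded, but in general only by a constant exponential in the dimension n. We show that the dimension can be replaced by a trace.

Let f = h + u be minimized over a compact convex set of radius R, where h is μ-strongly convex and the Hessian of u has trace norm at most Kμ throughout ℝⁿ, with K ≥ 1. Work is counted in gradients of u and convex subproblems. For concave u, a randomized algorithm finds a global ε-solution with work $(440\mu R^2/\varepsilon)^{K/2}$, up to logarithmic factors, for every n. The exponent is within 1/2 of the best possible. Under quadratic growth about finitely many minimizers, the number of active cells is, with high probability, bounded independently of both n and the iteration. For u that is not concave, the upper bounds hold with a larger exponent, still independent of n.

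Conversely, prescribe bounds on the singular values of the Hessian of u, with the largest fixed and greater than μ. At any fixed, sufficiently small accuracy, the optimal number of evaluations of u is exponential in the sum of these bounds. Two location problems are treated as examples.

## 1. Introduction

The problem considered here is

$$f^*=\min_{x\in S} f(x),\qquad f=h+u,$$

under the following assumptions.

**(A1)** S is a compact convex subset of a given ball $B(x_0,R)$ in ℝⁿ, and h is continuous and μ-strongly convex on S.

**(A2)** u has a Lipschitz gradient on ℝⁿ. At almost every point of ℝⁿ, the largest singular value of ∇²u is at most Λμ, and the sum of its singular values is at most Kμ, where K ≥ 1.

The decomposition and the constants are given. When u is concave, K is just a bound on −Δu/μ. A point x ∈ S is an ε-solution if f(x) ≤ f* + ε.

Edahl [5] asked when branch-and-bound methods can be expected to succeed, having noted their poor behavior in higher dimensions. For a positive definite quadratic, he showed that lower bounds with error quadratic in the cell radius leave a bounded number of active cells, while the error is quartered at each iteration. The subject was later developed as the cluster problem (see e.g. Du and Kearfott [3], Wechsung, Schaber and Barton [18], and Kannan and Barton [9]). Unless the bounding error is very small relative to the curvature at the solution, the resulting estimates are exponential in n. For general functions with bounded second derivatives, every method needs on the order of $\varepsilon^{-n/2}$ evaluations (Nemirovski and Yudin [11]).

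The usual remedy is to confine the nonconvexity to a fixed subspace of small dimension. Vavasis [17] does this for quadratic programs, and Konno, Thach and Tuy [10] do it for many other models. Related dimension parameters appear in Cartis and Otemissov [1] and Pirani [14].

Assumption (A2) provides no such subspace. For example, take $h=\frac12\|x\|^2$ on the unit ball and

$$u(x)=-\tfrac{\eta^2}{4}\ln\sum_i e^{4x_i/\eta}.$$

Then K = 4 for all n and η. Yet for small η there are ⌊n/2⌋ orthogonal directions, along each of which f has curvature close to −1 somewhere in S.

Here we show that K nevertheless takes the place of n. For concave u, the rate $\varepsilon^{-n/2}$ becomes $\varepsilon^{-K/2}$, and under quadratic growth the number of active cells is exponential only in K. For general u, K is replaced by $8(1+\Lambda)^2K$. We also show that a bounded trace is necessary for dimension-free complexity in every nonconvex class defined by bounds on the singular values of ∇²u. The algorithms are randomized, which is unavoidable, and they evaluate ∇u far outside S.

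Several ingredients are known.

- The convex subproblem is a step of the DC algorithm of Pham Dinh and Le Thi [13]. Feng and Yuan [7] perturb that step randomly to reach stationary points.
- The cell bound is modeled on the quasi-lower bounds of Dym [4].
- The branching recursion and its relative entropy calculation are those of denoising diffusion models (Ho, Jain and Abbeel [8]), with the subproblem in the role of the denoiser. Yi et al. [19] use diffusion-style smoothing of f itself for global optimization.
- Measuring the error of a denoiser by a trace goes back to Stein [16].

Traces also bound the dimension of attractors [2] and appear in the complexity of finding stationary points [12]. Eldan [6] uses the Gaussian width of a set of gradients as a substitute for dimension. We know of no earlier dimension-free bound, polynomial in 1/ε, for global minimization under (A1) and (A2).

Section 2 describes the algorithm. Section 3 gives its convergence rate and the lower bounds, and Section 4 treats the examples. Two lemmas are left to the Appendix.

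## 2. Branch-and-Bound Algorithm

Dividing f and ε by μ, we take μ = 1 in the definitions and lemmas and in the proofs of Section 3. The theorems are stated for general μ. Write $\bar f=f-f^*$. The symbols $\gamma,\gamma_0,\gamma_1,\dots$ denote independent standard Gaussian vectors in ℝⁿ.

### 2.1. Branching

Covering a ball by balls of half its radius takes at least 2ⁿ of them. We therefore do not cover a cell. New centers are drawn at random, in such a way that any minimizer in the cell is likely to be near one of them.

**Definition 1:** For y ∈ ℝⁿ, let

$$T(y)=\arg\min_{x\in S}\{h(x)+\nabla u(y)\cdot x\}.$$

A *step* is one evaluation of T. It consists of one gradient of u and one strongly convex program, which we assume is solved exactly.

**Definition 2:** The *effective dimension* d and the constant A are

$$\begin{aligned}
&A=1, && d=K &&\text{if } u \text{ is concave},\\
&A=4(1+\Lambda)^2, && d=2AK &&\text{otherwise.}
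\end{aligned}$$

**Definition 3:** Let a center c, a radius ρ and a tolerance t with 0 < t ≤ ρ² be given. Put

$$\ell=\ln(8\rho^2/t),\quad m=\lceil 2\ell^2\rceil,\quad q=e^{\ell/m},\quad \tau_k=q^{-k}\rho^2/d,\quad \sigma^2=t/(2d).$$

Starting from $y_0=c+\sqrt{\tau_0}\,\gamma_0$, compute for k = 0, …, m−1

$$y_{k+1}=q^{-1}y_k+(1-q^{-1})\,T(y_k)+\sqrt{(1-q^{-1})\tau_{k+1}}\;\gamma_{k+1}.\tag{1}$$

The *dividing function* returns the random point

$$\Phi(c,\rho,t)=T\big(T(y_m)+\sigma\gamma_{m+1}\big)\in S.$$

A call of Φ takes m + 2 steps. Note that $\tau_m=t/(8d)$.

### 2.2. Bounding Function

**Definition 4:** A *cell* is a ball B(c,r). For c ∈ S its *bound* is

$$F(c,r)=f(c)-Qr^2,\qquad Q=1/(256A).$$

F need not bound f from below on every cell. It is enough that F ≤ f* on one cell containing a minimizer, and this will hold with high probability.

### 2.3. Algorithm

As in [5], all active cells are divided at each iteration.

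**ALGORITHM:** (ε > 0 and 0 < δ < 1 are given.)

**Step 1** Make $B(x_0,R)$ the only active cell. Set H = 1.

**Step 2** Set $r=2^{-H}R$. For each active cell B(c,2r), draw

$$N_H=\big\lceil 4(1760/Q)^{d/2}\ln(2H^2/\delta)\big\rceil$$

independent points Φ(c, 2r, Qr²). Let U be the least value of f at any point drawn so far.

**Step 3** Scan the new points in increasing order of f. Keep a point if it is farther than r/2 from all points already kept. The new active cells are the balls B(c,r) for which c was kept and F(c,r) ≤ U.

**Step 4** If Qr² ≤ ε, stop and return a point of value U. Otherwise increase H by 1 and go to Step 2.

## 3. Convergence Rate

For v, x ∈ S define

$$D_v(x)=\bar f(x)+\tfrac12\|x-v\|^2 .$$

Lemma 13 in the Appendix shows that for each v ∈ S there is a nondecreasing function ψ ≥ 0 such that, for τ > 0 and 0 < α < β,

$$\mathbb E\,D_v\big(T(v+\sqrt\tau\,\gamma)\big)\le A\bar f(v)+\psi(\tau),\tag{2}$$

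$$\psi(\tau)\le d\,\tau,\qquad \int_\alpha^\beta\frac{\psi(\tau)}{\tau^2}\,\mathrm d\tau\le \frac d2\Big(1+\ln\frac\beta\alpha\Big).\tag{3}$$

The noise in (2) has mean squared length nτ. At a global minimizer, a single step removes all but O(dτ) of it.

### 3.1. Upper Bounds

The following lemma replaces the volume comparison of [5]. It is used both to show that branching succeeds and to count the active cells.

**Lemma 5:** Let v ∈ S, ‖v − c‖ ≤ ρ and 0 < t ≤ ρ², and put $a=A\bar f(v)$. Then

$$\Pr\big\{D_v(\Phi(c,\rho,t))\le t+2a\big\}\ \ge\ \frac14\Big(\frac{t}{440\rho^2}\Big)^{d/2}e^{-12da/t}.$$

**Proof:** Let P be the law of $(y_0,\dots,y_m)$. Let $P_v$ be the law obtained when the center c, and each $T(y_k)$ in (1), are replaced by v. Since

$$q^{-2}\tau_k+(1-q^{-1})\tau_{k+1}=\tau_{k+1},$$

the point $y_k$ has distribution $N(v,\tau_kI)$ under $P_v$.

The corresponding transitions of the two chains are Gaussian with equal covariances. Their means differ by $(1-q^{-1})(T(y_k)-v)$. The chain rule for relative entropy gives

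$$\mathrm{KL}(P_v\|P)=\frac{\|v-c\|^2}{2\tau_0}+\sum_{k=0}^{m-1}\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)\,\mathbb E_{P_v}\tfrac12\|T(y_k)-v\|^2 .$$

The first term is at most d/2. By (2), the k-th expectation is at most $a+\psi(\tau_k)$. The terms in a total at most $a/\tau_m=8da/t$.

For the terms in ψ, put $\tau_{-1}=q\tau_0$. Since ψ is nondecreasing,

$$\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)\psi(\tau_k)\le q\int_{\tau_k}^{\tau_{k-1}}\frac{\psi(\tau)}{\tau^2}\,\mathrm d\tau .$$

By (3), these terms total at most q(d/2)(1+ℓ). As ℓ > 2, we have $q\le e^{1/(2\ell)}\le1+0.6/\ell$, so q(1+ℓ) ≤ 2+ℓ. Hence

$$\mathrm{KL}(P_v\|P)\le \frac d2(3+\ell)+\frac{8da}{t}.\tag{4}$$

Now consider the last draw. Let $G=\{y: D_v(T(y))\le t+2a\}$. Under N(v,σ²I), the mean of $D_v(T(y))$ is at most a + t/2. By Markov's inequality, G has measure at least 1/2.

The density of N(v,σ²I) with respect to N(x,σ²I) has second moment $e^{\|x-v\|^2/\sigma^2}$. The Cauchy–Schwarz inequality therefore gives, for every x,

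$$N(x,\sigma^2I)(G)\ge\tfrac14e^{-\|x-v\|^2/\sigma^2}.$$

Put $Y=\|T(y_m)-v\|^2/\sigma^2$. The probability in the lemma is at least $\frac14\mathbb E_Pe^{-Y}$. By Jensen's inequality,

$$\mathbb E_Pe^{-Y}=\mathbb E_{P_v}\Big[e^{-Y}\frac{\mathrm dP}{\mathrm dP_v}\Big]\ge\exp\{-\mathbb E_{P_v}Y-\mathrm{KL}(P_v\|P)\}.$$

By (2) and (3),

$$\mathbb E_{P_v}Y\le \frac{2(a+d\,\tau_m)}{\sigma^2}=\frac{4da}t+\frac d2 .$$

Together with (4), this shows that the exponent is at least −(d/2)(4+ℓ) − 12da/t. The lemma follows since 8e⁴ < 440. Q.E.D.

The worst-case rate is already attained by dividing the first cell just once.

**Theorem 6:** Assume (A1) and (A2), and let 0 < ε ≤ μR² and 0 < δ < 1. With probability at least 1 − δ, the best of

$$\Big\lceil 4\Big(\frac{440\,\mu R^2}{\varepsilon}\Big)^{d/2}\ln\frac1\delta\Big\rceil$$

independent points $\Phi(x_0,R,\varepsilon/\mu)$ is an ε-solution. Each point takes at most $2\ln^2(8\mu R^2/\varepsilon)+3$ steps and one value of f. Here d = K if u is concave, and $d=8(1+\Lambda)^2K$ otherwise.

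**Proof:** Apply Lemma 5 with v a global minimizer, so that a = 0. Q.E.D.

The next theorem bounds the number of active cells in the full algorithm. Part (c) corresponds to Theorem 14 of [5], with d in place of n.

**Theorem 7:** Assume (A1) and (A2). There is an absolute constant C such that, with probability at least 1 − δ, the following hold after every iteration H, with $r=2^{-H}R$.

(a) Some active cell contains a global minimizer, and U − f* ≤ μQr². In particular, the algorithm returns an ε-solution.

(b) The number of active cells is at most $4(CR^2/r^2)^{d/2}$.

(c) Suppose the set X* of global minimizers has s points, and that for some ν > 0

$$f(x)-f^*\ge\tfrac\nu2\,\mathrm{dist}(x,X^*)^2\quad\text{for all }x\in S.$$

Then the number of active cells is at most $4s\,\big(C\max\{1,\mu/\nu\}\big)^{d/2}$.

**Proof:** Fix a global minimizer v, and suppose it lies in an active cell B(c,2r) when iteration H begins. By Lemma 5, each point x drawn from this cell satisfies $D_v(x)\le Qr^2$ with probability at least $\frac14(Q/1760)^{d/2}$. Such a point is therefore drawn except with probability δ/(2H²). These failure probabilities sum to less than δ.

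Given such an x, we have U ≤ f* + Qr². Some kept point c′, possibly x itself, has ‖c′ − x‖ ≤ r/2 and f(c′) ≤ f(x). Then

$$\|c'-v\|\le r/2+\sqrt{2Q}\,r\le r,\qquad F(c',r)\le f^*\le U .$$

So B(c′,r) is active and contains v. This proves (a) by induction.

Every active center w now satisfies $\bar f(w)\le 2Qr^2$, that is, $A\bar f(w)\le r^2/128$. Consider the active centers lying in some ball B(c,ρ) with ρ ≥ r. Draw an auxiliary point x = Φ(c, ρ, r²/64).

Apply Lemma 5 with any one of these centers w in place of v. It shows that $\frac12\|x-w\|^2\le r^2/32$, or ‖x − w‖ ≤ r/4, with probability at least

$$\frac14\Big(\frac{r^2}{28160\rho^2}\Big)^{d/2}e^{-6d}.$$

The centers are more than r/2 apart, so these events are disjoint. Hence the ball contains at most $4(C\rho^2/r^2)^{d/2}$ active centers, where $C=28160e^{12}$.

Taking the ball $B(x_0,R)$ gives (b). Under the hypothesis of (c), each active center has $\mathrm{dist}(w,X^*)^2\le4Qr^2/\nu\le r^2/\nu$. Taking the s balls about the minimizers with $\rho^2=r^2\max\{1,1/\nu\}$ gives (c). Q.E.D.

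Thus, under the hypothesis of (c), each iteration quarters the error bound. Its cost does not depend on n, and depends on H only through the factor ln(2H²/δ). The algorithm does not need to know s or ν.

### 3.2. Lower Bounds

We now ask whether any method can do better, or can manage with less than a bounded trace.

**Definition 8:** Let λ₁ ≥ … ≥ λₙ ≥ 0. Consider the class of functions u with Lipschitz gradient for which the i-th singular value of ∇²u is at most λᵢ almost everywhere, for every i. A *method* knows S and h, and may evaluate u and ∇u at adaptively and randomly chosen points of ℝⁿ.

Let N be the least number of evaluations that suffices, for all S and h satisfying (A1) and all u in the class, to return an ε-solution with probability at least 2/3. Let N⁻ ≤ N be the same number for the concave members of the class. When $\lambda_k>\mu$, put

$$\theta_k=\min\{\lambda_k/\mu-1,\,1\}.$$

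If λ₁ ≤ μ, every f in the class is convex, so only λ₁ > μ is of interest.

**Theorem 9:**

(a) If $\lambda_k>\mu$, then

$$N^-+1\ge\frac23\Big(\frac{\theta_k\,\mu R^2}{32\,\varepsilon}\Big)^{k/2}.$$

(b) If λ₁ > μ and ε < θ₁μR²/8, then

$$N^-+1\ge\frac23\,e^{\theta_1\kappa/8},\qquad\text{where}\quad \kappa=\sum_{i=2}^n\min\{\lambda_i/\mu,1\}.$$

(c) Under the hypotheses of (b), a deterministic method needs at least n − 1 evaluations.

**Proof:** By scaling, let μ = R = 1. Take S to be the unit ball and $h=\frac12\|x\|^2$.

For (a) and (b) we construct a fixed function u₀ with h + u₀ ≥ 0, and a random concave u in the class, with three properties:

- f* < −ε;
- u = u₀ outside a random closed set Z;
- each fixed point lies in Z with probability at most p.

Fix the random choices of a method using N⁻ evaluations, and run it on u₀. Its evaluation points and its answer are at most N⁻ + 1 points that do not depend on Z. If none lies in Z, the method behaves identically on u and returns a point with f ≥ 0, which is not an ε-solution. Hence (N⁻ + 1)p ≥ 2/3.

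(a) Let $\theta=\theta_k$ and r² = 8ε/θ. Write x′ for the first k coordinates of x. On $\mathbb R^k$ define

$$b(z)=\begin{cases}\frac14-\frac12\|z\|^2,&\|z\|\le\frac12,\\ \frac12(1-\|z\|)^2,&\frac12\le\|z\|\le1,\\ 0,&\|z\|\ge1.\end{cases}$$

This function has a 1-Lipschitz gradient. By comparing volumes, the unit ball of $\mathbb R^k$ contains at least $(2r)^{-k}$ points that are more than 2r apart. Choose c uniformly among them, and put

$$u_0=-\tfrac12\|x'\|^2,\qquad u=u_0-\theta r^2\,b\big((x'-c)/r\big).$$

Then −∇²u has k eigenvalues in [1−θ, 1+θ], and the rest are zero. Also f* = −θr²/4 = −2ε. With Z = {x : ‖x′ − c‖ ≤ r}, we may take $p=(2r)^k=(32\varepsilon/\theta)^{k/2}$.

(b) We may assume κ > 0. Let θ = θ₁, and let M be diagonal with entries

$$0,\ \min\{\lambda_2,1\},\ \dots,\ \min\{\lambda_n,1\}.$$

Let w have independent coordinates $\pm\sqrt{M_{ii}/\kappa}$ with fair signs, so that ‖w‖ = 1. Take $u_0=-g_0$ and $u=-g_w$ from Lemma 14 in the Appendix. That lemma gives all the required properties except the value of p, with

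$$Z=\{x:\ w\cdot y(x)\ge\theta/8+\tfrac12y(x)^{\mathsf T}My(x)\},$$

where y(x) does not depend on w.

Fix x and put $s=\frac12y(x)^{\mathsf T}My(x)$. Then w·y(x) is a sum of independent signed terms whose squares total 2s/κ. If s = 0, then x ∉ Z. Otherwise Hoeffding's inequality gives

$$\Pr\{x\in Z\}\le\exp\Big\{-\frac{\kappa(\theta/8+s)^2}{4s}\Big\}\le e^{-\theta\kappa/8}.$$

(c) Use Lemma 14 with M = 0, so that u₀ = 0 and Z = {x : w·x ≥ θ₁/8}. If the method makes at most n − 2 evaluations on u₀, choose a unit vector w orthogonal to these points and to its answer. The method then fails on $u=-g_w$. Q.E.D.

For an integer k with 1 ≤ k < K, apply (a) with $\lambda_1=\dots=\lambda_k=K\mu/k$ and the other λᵢ zero. No method then has an exponent below k/2. Hence the exponent K/2 for concave u is always within 1/2 of the best possible, and the gap tends to zero as K decreases to an integer.

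Finally, the upper and lower bounds together determine when the cost depends on the dimension.

**Theorem 10:** Let λ₁ > μ, 0 < ε < θ₁μR²/8 and $K=\sum_{i\le n}\lambda_i/\mu$. There are constants c₁, c₂ > 0, depending only on λ₁/μ and ε/(μR²), such that

$$c_1K-1\le\ln(N^-+1)\le\ln(N+1)\le c_2K .$$

In particular, fix μ, R, ε and an infinite sequence λ₁ ≥ λ₂ ≥ … satisfying these hypotheses. Then N is bounded in n if and only if $\sum_i\lambda_i<\infty$. It is polynomially bounded in n if and only if $\sum_{i\le n}\lambda_i=O(\ln n)$.

**Proof:** Put Λ = λ₁/μ. The upper bound is Theorem 6 with δ = 1/3. For the lower bound, $\min\{\lambda_i/\mu,1\}\ge\lambda_i/(\Lambda\mu)$, so κ ≥ K/Λ − 1. Theorem 9(b) then gives the result with c₁ = θ₁/(8Λ). Q.E.D.

It follows that the trace norm cannot be replaced by a Schatten p-norm with p > 1, such as the Frobenius norm. Any bound greater than μ on such a norm admits λ₁ > μ with the remaining λᵢ of order $n^{-1/p}$. At a small fixed accuracy, $\exp(\Omega(n^{1-1/p}))$ evaluations are then needed.

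## 4. Location Examples

### 4.1. Power Cost Functions

Consider the generalized Weber problem

$$\min_{x\in S}\ \sum_{j=1}^Jw_j\|x-z_j\|^{c_j},\qquad w_j>0,\quad 0<c_j\le2,$$

on a compact convex set S with more than one point. The problem can be nonconvex when some $c_j<1$. As in [5], the region is kept away from the demand points. We assume that numbers $l_j>0$ and ω are given with

$$l_j\le\|x-z_j\|\le\omega\, l_j\quad\text{for all }x\in S.\tag{5}$$

**Theorem 11:** Assume (5), and let 0 < ε ≤ 1 and K = 1 + 10ω⁴. With probability at least 1 − δ, a point of cost at most (1+ε)f* is found by

$$\big\lceil4(4400\,\omega^2/\varepsilon)^{K/2}\ln(1/\delta)\big\rceil$$

calls of Φ, whatever n and J may be. Each step takes O(nJ) operations and one projection onto a convex set.

**Proof:** Place the origin in S and let $\rho=\max_{x\in S}\|x\|$. Then $\|z_j\|\le\omega l_j$ and $\rho\le2\omega l_j$ for every j. Put

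$$b_j=\tfrac12w_jc_j(\omega l_j)^{c_j-2},\qquad B=\sum_jb_j .$$

On $[l_j^2,\omega^2l_j^2]$ define $\chi_j(t)=w_jt^{c_j/2}-b_jt$, and extend it to ℝ by its tangent lines at the endpoints. Then $\chi_j$ is concave and nondecreasing, and $|\chi_j''|\le b_j\omega^2/l_j^2$.

Introduce one more variable s. On the convex set $\{(x,s): x\in S,\ \|x\|^2\le2\rho s\le\rho^2\}$, minimize h + u, where

$$h=\sum_jb_j\|x-z_j\|^2+Bs^2,\qquad u=\sum_j\chi_j\big(2\rho s-2x\cdot z_j+\|z_j\|^2\big)-Bs^2 .$$

The sum is nondecreasing in s, and it equals the Weber cost when 2ρs = ‖x‖². The two problems are therefore equivalent. Since ∇²h = 2BI, we have μ = 2B, and the subproblem defining T is a projection. The function u is concave, and

$$-\Delta u\le2B+4\sum_j\frac{b_j\omega^2}{l_j^2}\big(\rho^2+\|z_j\|^2\big)\le\mu(1+10\omega^4).$$

Let $f_0=\sum_jw_jl_j^{c_j}\le f^*$. The new feasible set has squared radius at most 5ρ²/4, and Bρ² ≤ 4ω²f₀. We may therefore take μR² = 10ω²f₀. Apply Theorem 6 with tolerance εf₀. Q.E.D.

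### 4.2. Quadratic Assignment with an Entropy Term

Activities $a_i\in\mathbb R^{n_1}$ with masses $p_i$ are to be allocated to sites $b_j\in\mathbb R^{n_2}$ with capacities $q_j$, so as to preserve mutual distances. Here p and q are positive probability vectors, and both configurations are translated to have mean zero. Among plans π ≥ 0 with marginals p and q, we minimize

$$E(\pi)=\sum_{i,j,k,l}\big(\|a_i-a_k\|^2-\|b_j-b_l\|^2\big)^2\pi_{ij}\pi_{kl}+\eta\,\mathrm{KL}(\pi\|p\otimes q).$$

This is the entropic Gromov–Wasserstein problem. Put

$$V=\sum_ip_i\|a_i\|^2\sum_jq_j\|b_j\|^2,\qquad W=\Big(\sum_ip_i\|a_i\|^4\sum_jq_j\|b_j\|^4\Big)^{1/2}.$$

Rioux, Goldfeld and Kato [15] obtain global convergence when an equivalent problem is convex, which they prove for 16W/η < 1. Otherwise they obtain stationary points. The same ratio turns out to give a global rate for every η.

**Theorem 12:** Let η > 0, 0 < ε ≤ 16V and K = max{1, 16W/η}. With probability at least 1 − δ, a plan within ε of the global minimum of E is found by

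$$\big\lceil4(7040\,V/\varepsilon)^{K/2}\ln(1/\delta)\big\rceil$$

calls of Φ. Each call solves O(ln²(128V/ε)) entropic transport problems, assumed solved exactly. These counts do not depend on n₁, n₂ or the number of points.

**Proof:** Let $M(\pi)=\sum_{ij}\pi_{ij}a_ib_j^{\mathsf T}$, so that $\|M(\pi)\|\le\sqrt V$ in the Frobenius norm. Expanding the squares gives the representation of Zhang et al. [20]:

$$E(\pi)=\text{const}+\min_X\big\{32\|X\|^2-G(X,\pi)\big\},$$

$$G(X,\pi)=4\sum_{ij}\pi_{ij}\|a_i\|^2\|b_j\|^2+32\langle X,M(\pi)\rangle-\eta\,\mathrm{KL}(\pi\|p\otimes q).$$

The minimum over n₁ × n₂ matrices X is attained at M(π)/2.

Let $g(X)=\max_\pi G(X,\pi)$. This is an entropic transport problem, with solution $\pi_X$. The function g is convex, and it is smooth by [15, Proposition 2]. Take $h=32\|X\|^2$ and u = −g on the ball of radius $\sqrt V/2$. Then μ = 64, μR² = 16V and $T(X)=M(\pi_X)/2$. If X is an ε-solution, then $\pi_X$ is within ε of the minimum of E.

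It remains to bound the trace. The optimality conditions for $\pi_X$ give

$$G(X,\pi)=g(X)-\eta\,\mathrm{KL}(\pi\|\pi_X)$$

for every plan π. Add 32⟨Y, M(π)⟩ and maximize, enlarging the set of plans to all probability vectors on the right side. This gives

$$g(X+Y)\le g(X)+\eta\ln\sum_{ij}(\pi_X)_{ij}\exp\big(32\,a_i^{\mathsf T}Yb_j/\eta\big),$$

with equality at Y = 0. Comparing Laplacians in Y at that point,

$$\Delta g(X)\le\frac{1024}\eta\sum_{ij}(\pi_X)_{ij}\|a_i\|^2\|b_j\|^2\le\frac{1024\,W}{\eta}\le K\mu .$$

Theorem 6 now applies. Q.E.D.

## 5. Conclusion

For a strongly convex function with a given smooth perturbation, the cost of global minimization is governed by the trace norm of the perturbation's Hessian. A bounded trace norm gives a polynomial rate in every dimension and, under quadratic growth, a bounded number of active cells. Among nonconvex classes defined by singular value bounds, no weaker condition removes the dimension.

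These results need the curvature bound on all of ℝⁿ, and they give guarantees with high probability rather than deterministic certificates. The constants are large and have not been optimized. The exact exponent is not determined: for concave u a gap of at most 1/2 remains, and for general u the gap is larger.

## I. Lemmas

The following lemmas are used in Section 3. As before, μ = 1.

**Lemma 13:** Assume (A1) and (A2). For each v ∈ S there is a nondecreasing ψ ≥ 0 satisfying (2) and (3).

**Proof:** Put $y=v+\sqrt\tau\gamma$ and x = T(y). Strong convexity of the subproblem gives

$$h(x)+\nabla u(y)\cdot(x-v)\le h(v)-\tfrac12\|x-v\|^2 .\tag{6}$$

The two cases of Definition 2 are treated separately.

a) Let g = −u be convex. Combining (6) with g(x) ≥ g(y) + ∇g(y)·(x − y) gives

$$D_v(x)\le\bar f(v)+\big[g(v)-g(y)+\nabla g(y)\cdot(y-v)\big].$$

Let ψ(τ) be the mean of the bracket, so that (2) holds with A = 1. For fixed γ, the bracket equals G(0) − G(s) + sG′(s), where G(s) = g(v + sγ) and $s=\sqrt\tau$. Since G is convex, this is nonnegative and nondecreasing in s ≥ 0. The same then holds for ψ.

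Let $\phi(\tau)=\mathbb E\,g(v+\sqrt\tau\gamma)-g(v)$. Gaussian integration by parts, which is valid because ∇g is Lipschitz, gives

$$\phi'(\tau)=\frac{\mathbb E\,\nabla g(y)\cdot(y-v)}{2\tau}=\tfrac12\,\mathbb E\,\Delta g(y)\in[0,K/2].$$

Hence 0 ≤ φ ≤ Kτ/2 and ψ = 2τφ′ − φ ≤ Kτ. Moreover,

$$\frac{\psi}{\tau^2}=\frac{\phi'}{\tau}+\Big(\frac\phi\tau\Big)' .$$

The integral of this from α to β is at most (K/2)ln(β/α) + K/2. This is (3) with d = K.

b) For general u, let $u_\tau(z)=\mathbb E\,u(z+\sqrt\tau\gamma)$. Since |Δu| ≤ K, the same integration by parts gives $|u_\tau-u|\le K\tau/2$. The gradient of $u_\tau$ is Λ-Lipschitz. Put

$$p=\nabla u(y),\qquad \bar p=\mathbb E\,p=\nabla u_\tau(v),\qquad \zeta=\bar f(v)+K\tau .$$

The squared Frobenius norm of ∇²u is at most ΛK. By the Gaussian Poincaré inequality,

$$\mathbb E\|p-\bar p\|^2\le\Lambda K\tau\le\Lambda\zeta .$$

Let $\bar x$ minimize $h(z)+\bar p\cdot z$ over S. Put

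$$\xi=\bar x-v,\qquad \Gamma=h(v)-h(\bar x)-\bar p\cdot\xi.$$

Strong convexity gives $\Gamma\ge\frac12\|\xi\|^2$ and $\|x-\bar x\|\le\|p-\bar p\|$. It also gives, for 0 ≤ θ ≤ 1,

$$(h+u_\tau)(v+\theta\xi)\le(h+u_\tau)(v)-\theta\Gamma+\tfrac12\theta\big(\Lambda\theta-(1-\theta)\big)\|\xi\|^2 .$$

Take θ = 1/(1+Λ), so that the last term vanishes. The left side is at least f* − Kτ/2, while $(h+u_\tau)(v)\le f(v)+K\tau/2$. Hence Γ ≤ (1+Λ)ζ, and

$$\mathbb E\,\tfrac12\|x-v\|^2\le\mathbb E\|x-\bar x\|^2+\|\xi\|^2\le3(1+\Lambda)\zeta .$$

Next,

$$u(x)\le u(v)+K\tau+\bar p\cdot(x-v)+\tfrac\Lambda2\|x-v\|^2.$$

Adding (6),

$$\begin{aligned}\bar f(x)&\le\zeta+(\bar p-p)\cdot(x-v)-\tfrac12\|x-v\|^2+\tfrac\Lambda2\|x-v\|^2\\&\le\zeta+\tfrac12\|p-\bar p\|^2+\tfrac\Lambda2\|x-v\|^2 .\end{aligned}$$

Therefore

$$\mathbb E\,D_v(x)\le\big(1+\tfrac\Lambda2+3(1+\Lambda)^2\big)\zeta\le A\zeta.$$

The function ψ(τ) = AKτ = dτ/2 satisfies (2) and (3). Q.E.D.

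**Lemma 14:** Let M be symmetric with 0 ⪯ M ⪯ I, let ‖w‖ = 1, and let 0 < θ ≤ 1. Put L = 1 + θ, $\varphi(y)=\frac12y^{\mathsf T}My$ and $y(x)=(I+M/L)^{-1}x$. Define

$$g_0(x)=\min_y\big\{\varphi(y)+\tfrac L2\|x-y\|^2\big\},$$

$$g_w(x)=\min_y\big\{\max\{\varphi(y),\,w\cdot y-\theta/8\}+\tfrac L2\|x-y\|^2\big\}.$$

Then:

1) $g_w$ is convex with L-Lipschitz gradient. Wherever its Hessian exists, the (i+1)-th largest eigenvalue of that Hessian is at most the i-th largest eigenvalue of M.

2) $g_w(x)=g_0(x)$ whenever $w\cdot y(x)<\theta/8+\varphi(y(x))$.

3) $g_0(x)\le\frac12\|x\|^2$ for all x, and $\frac12\|w\|^2-g_w(w)\le-\theta/8$.

**Proof:** 1) The first assertion holds because $g_w$ is the Moreau envelope of a convex function. Fix x, let y attain the minimum defining $g_w(x)$, and let ξ be orthogonal to w − My. Both functions inside the maximum have slope w·ξ at y in the direction ξ. Using y + sξ as a trial point,

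$$g_w(x+s\xi)\le g_w(x)+s\,w\cdot\xi+\tfrac12s^2\,\xi^{\mathsf T}M\xi\quad\text{for all real } s.$$

Adding the inequalities for s and −s, and letting s → 0, gives $\xi^{\mathsf T}\nabla^2g_w(x)\xi\le\xi^{\mathsf T}M\xi$. This holds on a subspace of codimension at most one, so the eigenvalue bounds follow from the Courant–Fischer theorem.

2) Always $g_w\ge g_0$. The point y(x) attains the minimum defining $g_0(x)$. Under the stated condition it gives the same value in the definition of $g_w(x)$.

3) The trial point y = x gives $g_0(x)\le\varphi(x)\le\frac12\|x\|^2$. Dropping φ from the maximum gives $g_w(w)\ge1-\theta/8-1/(2L)$. Hence

$$\tfrac12-g_w(w)\le\frac\theta8-\frac{\theta}{2L}\le-\frac\theta8 .$$

Q.E.D.

## REFERENCES

[1] Cartis, C. and Otemissov, A. A Dimensionality Reduction Technique for Unconstrained Global Optimization of Functions with Low Effective Dimensionality. *Information and Inference* 11, 2022.

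[2] Constantin, P., Foias, C. and Temam, R. *Attractors Representing Turbulent Flows.* Memoirs of the American Mathematical Society 314, 1985.

[3] Du, K. and Kearfott, R.B. The Cluster Problem in Multivariate Global Optimization. *Journal of Global Optimization* 5:253–265, 1994.

[4] Dym, N. Quasi Branch and Bound for Smooth Global Optimization. arXiv:2005.13728, 2020.

[5] Edahl, R. *On the Convergence Rate of a Branch-and-Bound Algorithm for Unconstrained Problems.* Report EDRC 05-45-89, Carnegie Mellon University, 1989.

[6] Eldan, R. Gaussian-Width Gradient Complexity, Reverse Log-Sobolev Inequalities and Nonlinear Large Deviations. *Geometric and Functional Analysis* 28, 2018.

[7] Feng, Z. and Yuan, Y. A Perturbed DCA for Computing d-Stationary Points of Nonsmooth DC Programs. arXiv:2601.02084, 2026.

[8] Ho, J., Jain, A. and Abbeel, P. Denoising Diffusion Probabilistic Models. *Advances in Neural Information Processing Systems* 33, 2020.

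[9] Kannan, R. and Barton, P.I. The Cluster Problem in Constrained Global Optimization. *Journal of Global Optimization* 69:629–676, 2017.

[10] Konno, H., Thach, P.T. and Tuy, H. *Optimization on Low Rank Nonconvex Structures.* Kluwer, 1997.

[11] Nemirovski, A.S. and Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[12] Peng, Y., Tang, Z. and Jia, W. Lower Bounds for Smooth Nonconvex Zeroth-Order Optimization: The Price of Determinism under Low Curvature Trace. arXiv:2610.27550, 2026.

[13] Pham Dinh, T. and Le Thi, H.A. Convex Analysis Approach to D.C. Programming: Theory, Algorithms and Applications. *Acta Mathematica Vietnamica* 22:289–355, 1997.

[14] Pirani, F.M. DC Decompositions and Cutting-Plane Approximation: Geometry and Complexity. arXiv:2609.28319, 2026.

[15] Rioux, G., Goldfeld, Z. and Kato, K. Entropic Gromov-Wasserstein Distances: Stability and Algorithms. arXiv:2306.00182, 2023.

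[16] Stein, C. Estimation of the Mean of a Multivariate Normal Distribution. *Annals of Statistics* 9:1135–1151, 1981.

[17] Vavasis, S.A. Approximation Algorithms for Indefinite Quadratic Programming. *Mathematical Programming* 57:279–311, 1992.

[18] Wechsung, A., Schaber, S.D. and Barton, P.I. The Cluster Problem Revisited. *Journal of Global Optimization* 58:429–438, 2014.

[19] Yi, Z., Pan, C., Shi, G. and Qu, G. Global Convergence of Sampling-Based Nonconvex Optimization through Diffusion-Style Smoothing. arXiv:2605.16520, 2026.

[20] Zhang, Z., Goldfeld, Z., Mroueh, Y. and Sriperumbudur, B.K. Gromov-Wasserstein Distances: Entropic Regularization, Duality and Sample Complexity. *Annals of Statistics* 52, 2024.
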